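# A Short Proof of the Regret Bound for Prediction with Limited Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Seldin, Bartlett, Crammer and Abbasi-Yadkori (2014), by which a player who consults $M$ of $N$ experts per round can keep the regret over $T$ rounds below $2\sqrt{\frac NM T\ln N}$. The proof covers their algorithm with the same constants, arbitrary time-varying budgets, and arbitrary non-increasing learning rates. It rests on one supermartingale, each summand of which can only decrease when the learning rate is lowered. It needs no regret bound for the full-information game, no comparison of normalizing constants, and no optimization over the simplex. As complements, we apply the same supermartingale to bandits with paid observations and give a short proof of the lower bound for limited advice.

## 1. Introduction

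In *prediction with limited advice* a player competes with the best of $N$ experts, but may consult only $M_t$ of them on round $t$. Seldin et al. (2014, Theorem 1) showed that exponential weights with importance-weighted loss estimates has regret at most $\frac N2\sum_t\frac{\eta_t}{M_t}+\frac{\ln N}{\eta_T}$ in this game. Their proof combines three lemmas. The first, quoted from Bubeck (2010), is a second-order regret bound that holds along every sequence of loss estimates and allows decreasing learning rates. The second bounds the second moment of the estimates by a Lagrangian calculation. The third is a summation inequality used for tuning.

We prove the theorem directly. The main observation is that

$$\frac{e^{\eta r}-1}{\eta}=\int_0^r e^{\eta s}\,ds\quad\text{is non-decreasing in }\eta>0\text{ for every real }r,\tag{1}$$

since its derivative $\int_0^r se^{\eta s}\,ds$ is non-negative for either sign of $r$. Our potential is a sum of terms of this form, one per expert, so lowering the learning rate cannot increase it. The potential is also affine in the weights, so we can take its conditional expectation directly and never need a bound along individual sample paths. The factor $N/M_t$ then follows from a comparison of two signs, and the tuning from one integral. The complete proof is Lemma 4 together with Section 3.1.

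### 1.1. Related Work

The constant-budget case of the theorem first appeared in Seldin et al. (2013), with the same method of proof. Kale (2014) obtained the same rate for a different algorithm, which splits the experts into fixed groups of size $M$. His analysis takes the budget and learning rate to be constant and quotes the full-information bound. Amin et al. (2015) studied a version with unequal query costs.

Decreasing learning rates are usually handled by comparing the normalizing constant of the weights, or its logarithm, at two consecutive rates (Györfi & Ottucsák, 2007; Bubeck, 2010; Kocák et al., 2014). The simplest treatment we know, and the one closest to ours, is the full-information proof of Chernov (2010), which originates in Chernov & Zhdanov (2010). We take from it the idea of subtracting the second-order term from the regret inside the exponent. To change the rate, that proof raises the weights to the power $\eta_t/\eta_{t-1}$, applies Jensen's inequality across the experts, and invokes an inductive bound on the total weight. Observation (1) replaces these three steps. It applies to each expert separately and assumes nothing about the current weights.

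The other ingredients also have precedents. Additive potentials are classical (Cesa-Bianchi & Lugosi, 2006), and an exponential minus one, divided by $\eta$, occurs in Koolen & van Erven (2015), where it is integrated over learning rates. The quadratic bound on $e^{-x}$ is the usual one from the analysis of EXP3 (Auer et al., 2002; Bubeck, 2010). Our sign comparison is the standard argument for Chebyshev's sum inequality, and tuning by an integral is folklore.

For the lower bound we use the random losses of Auer et al. (2002). Our use of Jensen's inequality there is an instance of the Donsker–Varadhan inequality. It is close in spirit to the simplified lower-bound proofs of Garivier et al. (2019) and Gerchinovitz et al. (2020).

## 2. Main Results

Section 2.1 states the main theorem and its accompanying lower bound, and Section 2.2 treats paid observations. The games and algorithms are those of Seldin et al. (2014), and Theorems 1–3 are numbered as in their paper. The upper bounds are proved in Section 3 and the lower bound in the appendix.

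### 2.1. Prediction with Limited Advice

There are $N\ge2$ experts. The losses $\ell_t^h\in[0,1]$ and budgets $M_t\in\{1,\dots,N\}$ are fixed before play, so the adversary is oblivious.

> **The game.** On each round $t=1,2,\dots$:
>
> 1. The player learns $M_t$, then selects a set $\mathcal O_t$ of $M_t$ experts and an expert $H_t\in\mathcal O_t$ to follow.
> 2. The player incurs $\ell_t^{H_t}$ and sees $\ell_t^h$ for $h\in\mathcal O_t$.

The regret is

$$R_T=\mathbb E\Big[\sum_{t=1}^T\ell_t^{H_t}\Big]-\min_h\sum_{t=1}^T\ell_t^h .$$

We write $\mathbb 1_t^h$ for the indicator of $h\in\mathcal O_t$.

> **Algorithm 1.** On round $t$:
>
> 1. Draw $H_t$ from the distribution $q_t(h)\propto\exp\big(-\eta_t\sum_{s<t}L_s^h\big)$.
> 2. Let $\mathcal O_t$ consist of $H_t$ and a uniformly random set of $M_t-1$ other experts. Expert $h$ is then observed with probability
> $$p_t(h)=q_t(h)+(1-q_t(h))\frac{M_t-1}{N-1}.$$
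> 3. Set $L_t^h=\ell_t^h\,\mathbb 1_t^h/p_t(h)$ for every $h$.

**Theorem 1** (main theorem). *For all learning rates $\eta_1\ge\eta_2\ge\dots>0$, Algorithm 1 satisfies*

$$R_T\le\frac N2\sum_{t=1}^T\frac{\eta_t}{M_t}+\frac{\ln N}{\eta_T}.$$

*The choice $\eta_t=\sqrt{\ln N\big/\big(N\sum_{s\le t}1/M_s\big)}$ gives*

$$R_T\le2\sqrt{N\Big(\sum_{t=1}^T\frac1{M_t}\Big)\ln N}.$$

*For a constant budget $M$ this choice is $\eta_t=\sqrt{\frac{M\ln N}{tN}}$, and the bound is $2\sqrt{\frac NMT\ln N}$.*

The last bound is optimal up to a factor of order $\sqrt{\ln N}$. This remains so if the player may choose the sizes of the sets $\mathcal O_t$ adaptively and need not observe $H_t$.

**Theorem 2.** *Let $T\ge\frac3{16}\frac NM$. For every player, possibly randomized, with $\sum_{t\le T}|\mathcal O_t|\le MT$, there is a loss sequence on which $R_T\ge0.04\sqrt{\frac NMT}$.*

Seldin et al. (2014) state this with the constant $0.03$.

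### 2.2. Multiarmed Bandits with Paid Observations

In the second game the adversary also fixes prices $c_t(h)\ge0$, which are announced at the start of round $t$. The player selects any arm $H_t$ and any set $\mathcal O_t$, possibly empty, and pays for each observation. Performance is measured by $R_T^c=R_T+\mathbb E\big[\sum_{t\le T}\sum_{h\in\mathcal O_t}c_t(h)\big]$.

> **Algorithm 2.** Run Algorithm 1 with step 2 replaced by the following. Put each $h$ in $\mathcal O_t$ with probability
> $$p_t(h)=\min\Big\{1,\sqrt{\tfrac{\eta_tq_t(h)}{2c_t(h)}}\Big\},$$
> where $p_t(h)=1$ if $c_t(h)=0$.

Put $b_t=\sum_h\sqrt{q_t(h)c_t(h)}$ and $\bar b_t=\sqrt{\sum_hc_t(h)}$. The Cauchy–Schwarz inequality gives $b_t\le\bar b_t$.

**Theorem 3.** *Let $\eta_1\ge\eta_2\ge\dots>0$, where $\eta_t$ may depend on the earlier rounds. Algorithm 2 satisfies*

$$R_T^c\le\mathbb E\Big[\sum_{t=1}^T\Big(\frac{\eta_t}2+\sqrt{2\eta_t}\,b_t\Big)+\frac{\ln N}{\eta_T}\Big].$$

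*Take either $S_t=\bar b_t+\sum_{s<t}b_s$ or $S_t=\sum_{s\le t}\bar b_s$. Fix $\kappa>0$ and let*

$$\frac1{\eta_t}=\Big(\frac{S_t}{\kappa\ln N}\Big)^{2/3}+\sqrt{\frac t{\ln N}}.$$

*If these rates are non-increasing, which is automatic for the second choice of $S_t$ and for constant prices, then*

$$R_T^c\le C_\kappa(\ln N)^{1/3}\,\mathbb E\big[S_T^{2/3}\big]+2\sqrt{T\ln N},\qquad C_\kappa=\tfrac3{\sqrt2}\kappa^{1/3}+\kappa^{-2/3}.$$

For a constant price $c$ the first term is at most $C_\kappa(cN\ln N)^{1/3}T^{2/3}$.

This statement differs from the original in two ways. We take expectations on the right-hand sides, because $q_t$ is random. Also, Seldin et al. (2014) use $\kappa=\sqrt2/3$ and state the constant $32^{1/3}$. For that $\kappa$ we obtain only $36^{1/3}$, which is also what the terms in their proof add up to. The choice $\kappa=1$ achieves their stated constant, since $C_1<3.13<32^{1/3}$.

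## 3. Proofs

Both upper bounds come from the following lemma. Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds, which determine $\eta_t$, $q_t$ and $p_t$. In both algorithms

$$L_t^h\ge0,\qquad\mathbb E_t[L_t^h]=\ell_t^h,\qquad\mathbb E_t[(L_t^h)^2]\le1/p_t(h).\tag{2}$$

There are finitely many histories of length $T$, so all expectations are finite.

**Lemma 4.** *Let $v_t=\sum_hq_t(h)/p_t(h)$. For positive non-increasing learning rates, both algorithms satisfy*

$$R_T\le\mathbb E\Big[\sum_{t=1}^T\frac{\eta_tv_t}2+\frac{\ln N}{\eta_T}\Big].$$

*Proof.* With $\eta_0=\eta_1$, define

$$a_t=\sum_hq_t(h)\ell_t^h-\frac{\eta_tv_t}2,\qquad r_t(h)=\sum_{s=1}^t(a_s-L_s^h),\qquad\Psi_t=\sum_h\frac{e^{\eta_tr_t(h)}-1}{\eta_t}.$$

By (2) and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$\sum_hq_t(h)\,\mathbb E_t\big[e^{\eta_t(a_t-L_t^h)}\big]\le e^{\eta_ta_t}(1-\eta_ta_t)\le1 .$$

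Since $q_t(h)\propto e^{\eta_tr_{t-1}(h)}$, this says that $\mathbb E_t\big[\sum_he^{\eta_tr_t(h)}\big]\le\sum_he^{\eta_tr_{t-1}(h)}$. Hence, by (1),

$$\mathbb E_t[\Psi_t]\le\sum_h\frac{e^{\eta_tr_{t-1}(h)}-1}{\eta_t}\le\Psi_{t-1}.$$

So $\Psi_t$ is a supermartingale with $\Psi_0=0$. Let $h^*$ be a best expert. Keeping only its exponential and using $e^x-1\ge x$, we get

$$0\ge\frac{\mathbb E[\Psi_T]}N\ge\mathbb E\Big[\frac{e^{\eta_Tr_T(h^*)-\ln N}-1}{\eta_T}\Big]\ge\mathbb E\Big[r_T(h^*)-\frac{\ln N}{\eta_T}\Big].$$

This is the claim, because $\mathbb E[r_T(h^*)]=R_T-\mathbb E\big[\sum_t\eta_tv_t/2\big]$ by (2) and $H_t\sim q_t$. $\square$

### 3.1. Proof of Theorem 1

*Proof.* Fix a round and omit the index $t$. By the definition of $p$ we have $\sum_hp(h)=M$ and

$$Mq(h)-p(h)=\tfrac{M-1}{N-1}\big(Nq(h)-1\big),\qquad Np(h)-M=\tfrac{N-M}{N-1}\big(Nq(h)-1\big).$$

Thus $Mq(h)-p(h)$ and $p(h)-M/N$ never have opposite signs. Comparing term by term,

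$$Mv-N=\sum_h\frac{Mq(h)-p(h)}{p(h)}\le\sum_h\frac{Mq(h)-p(h)}{M/N}=0 .$$

So $v_t\le N/M_t$, and Lemma 4 gives the first bound.

For the tuned bound put $V_t=\sum_{s\le t}N/M_s$, so that $\eta_t=\sqrt{\ln N/V_t}$. Then

$$R_T\le\frac12\sum_{t=1}^T\eta_t(V_t-V_{t-1})+\frac{\ln N}{\eta_T}\le\frac12\int_0^{V_T}\sqrt{\frac{\ln N}x}\,dx+\sqrt{V_T\ln N}=2\sqrt{V_T\ln N}.$$

For a constant budget, $V_t=tN/M$. $\square$

### 3.2. Proof of Theorem 3

*Proof.* Omit $t$ and $h$. We have $1/p\le1+\sqrt{2c/(\eta q)}$ and $cp\le\sqrt{\eta qc/2}$, so

$$\frac{\eta q}{2p}+cp\le\frac{\eta q}2+\sqrt{2\eta qc}.$$

The conditional expectation of the payment on round $t$ is $\sum_hc_t(h)p_t(h)$. Summing the display over $h$ and $t$ and applying Lemma 4 gives the first bound.

Both choices of $S_t$ satisfy $S_t\ge\sum_{s\le t}b_s$. Comparing sums with integrals as before,

$$\sum_{t=1}^T\frac{\eta_t}2\le\sqrt{T\ln N},\qquad\sum_{t=1}^T\sqrt{2\eta_t}\,b_t\le\sqrt2\,(\kappa\ln N)^{1/3}\int_0^{S_T}\frac{dx}{x^{1/3}}=\tfrac3{\sqrt2}(\kappa\ln N)^{1/3}S_T^{2/3}.$$

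Adding $\ln N/\eta_T=\kappa^{-2/3}(\ln N)^{1/3}S_T^{2/3}+\sqrt{T\ln N}$ and taking expectations gives the second bound. $\square$

## 4. Discussion

We proved the regret bound for prediction with limited advice at full strength, using elementary inequalities for the exponential function and one comparison of signs. Decreasing learning rates, including data-dependent ones, add a single termwise inequality to the constant-rate argument. We did not revisit the lower bound for paid observations (Seldin et al., 2014, Theorem 4).

Lemma 4 uses the sampling scheme only through (2), so it applies to any observation rule with known positive observation probabilities. It would be interesting to have an equally short argument for polynomial potentials, which Kale (2014) used to reduce the logarithmic factor, when the budgets vary with time.

## A. Proof of Theorem 2

*Proof.* Set $\varepsilon=0.3\sqrt{N/(MT)}$, so that $\varepsilon^2\le\frac12$ by the assumption on $T$. Let $U$ be a uniformly random expert, hidden from the player. We compare two laws, under each of which the losses are independent bits given $U$. Under $P$ all bits are fair. Under $Q$ the losses of $U$ have mean $\frac{1-\varepsilon}2$ and the others are fair.

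Let $X$ be the fraction of rounds with $H_t\ne U$. Then

$$\mathbb E_Q\Big[\sum_{t=1}^T\big(\ell_t^{H_t}-\ell_t^U\big)\Big]=\frac{\varepsilon T}2\,\mathbb E_Q[X],\tag{3}$$

and by averaging, some fixed loss sequence has regret at least this large.

Given $U$ and the player's random seed, a record of observations occurs exactly when the queried bits take the recorded values. The likelihood ratio of $Q$ to $P$ for the triple consisting of $U$, the seed and the record is therefore

$$Z=\prod_{t=1}^T\big(1+\varepsilon(1-2\ell_t^U)\big)^{\mathbb 1_t^U},$$

and $X$ is a function of this triple.

Under $P$ the play is independent of $U$, so $\mathbb E_P[X]=1-\frac1N\ge\frac12$ and $\mathbb E_P[\sum_t\mathbb 1_t^U]\le MT/N$. Moreover, $\ell_t^U$ is a fair bit independent of $\mathbb 1_t^U$. Since $1-x\ge4^{-x}$ on $[0,\frac12]$,

$$\mathbb E_P[\ln Z]\ge\frac{MT}{2N}\ln(1-\varepsilon^2)\ge-0.09\ln2 .$$

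By the inequality $1+3x\ge4^x$ on $[0,1]$ and Jensen's inequality,

$$1+3\,\mathbb E_Q[X]\ge\mathbb E_P\big[Z\,4^X\big]\ge e^{\mathbb E_P[\ln Z]}\,4^{\mathbb E_P[X]}\ge2^{0.91}>1.87 .$$

Hence $\mathbb E_Q[X]\ge0.29$, and (3) is at least $0.15\cdot0.29\sqrt{NT/M}>0.04\sqrt{NT/M}$. $\square$
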